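\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{epigraph}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{Calibrating the Subjective with Several Bets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-averse subjective expected utility maximizer, with an unknown belief over
finitely many states and a possibly state-dependent utility, rejects finitely many
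bets at every wealth. I show that she must reject all large multiples of another
bet if and only if its losses can be parlayed into its gains using the rejected
bets. With two states, if the rejected bets contain no Dutch book, the bets she
must reject are exactly those worse than one of them; the one-bet case is the
theorem of \citet{W}. If they do contain one, the paradox of \citet{Rabin} returns.
\end{abstract}

\setlength{\epigraphwidth}{4.5in}
\epigraph{To lose one parent, Mr.\ Worthing, may be regarded as a misfortune; to
lose both looks like carelessness.}{Lady Bracknell}

\section{Introduction}

For \citet{dF}, betting rates are judged together. An agent may hold whatever view
she likes about an event, provided that her several bets cannot be assembled into a
sure loss: a Dutch book.

\citet{Rabin} needs only one bet to embarrass expected utility with objective
probabilities. In the version of \citet{RT}, a risk-averse agent who turns down a
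fair coin flip between winning \$11 and losing \$10 at every wealth must also turn
down a flip between losing \$100 and winning any sum whatever. \citet{W} shows that
this conclusion disappears when the agent's belief is subjective and unknown. If she
rejects one bet, the only bets she must reject are those with weakly larger losses
and weakly worse odds. What if she rejects more than one?

This paper takes up that question for any finite set of rejected bets on any finite
state space, with no restriction on where the bets win and lose. The decision-maker
(DM) has an increasing, concave, and possibly state-dependent utility. Regard the
losses of a new bet as a bankroll, and ask whether it can be turned into that bet's
gains by placing the rejected bets in successive rounds, without borrowing. When the
rejections hold at every wealth, this test decides exactly whether large multiples
of the new bet must be rejected. The number of rounds bounds the required scale from
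both sides.

In Whitmeyer's two-state setting, everything turns on de Finetti's criterion. If the
rejected bets contain no Dutch book, they imply together exactly what they imply one
at a time, on any set of wealths. If they contain one and are rejected at every
wealth, they single out a belief and a coefficient of constant absolute risk aversion
(CARA). The bets that must be rejected are then those that this one agent rejects,
up to a sure payment of five times the largest rejected stake. For example, suppose
that at every wealth the DM declines to risk \$10 to win \$11 on rain, and likewise
on no rain. Then she declines to risk \$98 on either event for any prize, whatever
her belief and however her utility depends on the weather.

The closest work is \citet{W}, which also sketches a many-state version for one
rejected bet and a new bet that wins and loses in the same states. It builds on
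\citet{PW}, who characterize the changes to an action that preserve its appeal for
all beliefs and all concave utilities. With objective probabilities, \citet{BCS}
tighten Rabin's bounds and \citet{SS} carry his critique beyond expected utility.
The critical CARA coefficient of a lottery is the reciprocal of the riskiness index
of \citet{AS}, which \citet{Hart} ties to rejection at all wealths and \citet{MPST}
to background risk. My coefficient is a belief-free counterpart of theirs. Reading
beliefs times marginal utilities as arbitrage-free prices is an idea I take from
\citet{NM}, and finding the implications of finitely many choices by linear duality
follows \citet{Fishburn}.

Does state dependence not shield the DM, by keeping her belief unidentified? It does
keep the belief unidentified, but calibration never needs the belief. Rejecting a
bet on rain bounds the value of a dollar in the rain by the value of a dollar in the
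sun at a slightly lower wealth. Rejecting a bet on sun does the reverse. Chain the
two bounds and the belief cancels, leaving a restriction on curvature alone.

\section{The Formal Setting}

The state space $\Theta$ has $n<\infty$ elements. A \emph{bet} is a vector
$x\in\R^\Theta$ of monetary payoffs with at least one positive and one negative
entry. Its gains and losses are the nonnegative vectors $x^+$ and $x^-$, so that
$x=x^+-x^-$. Its \emph{stakes} are the nonzero numbers $|x_\theta|$, and $S(x)$ is
the set of states in which it loses. Vector inequalities hold state by state,
$\one_S$ is the indicator of $S$, $\one=\one_\Theta$, and $\cone$ denotes the set of
nonnegative combinations.

A DM has a belief $\mu\in\Delta(\Theta)$ and, in each state, a strictly increasing
concave utility $u_\theta\colon\R\to\R$. She \emph{rejects} $x\in\R^\Theta$ at
wealth $w$ if
\[
\sum_\theta\mu_\theta u_\theta(w+x_\theta)\le\sum_\theta\mu_\theta u_\theta(w),
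\]
and accepts it otherwise. The CARA utilities are $c_k(z)\coloneqq(1-e^{-kz})/k$ for
$k>0$ and $c_0(z)\coloneqq z$.

Fix a nonempty set of wealths $W\subseteq\R$ and a nonempty finite set of bets $R$.
Let $h$ and $D$ be the smallest and the largest stake among the bets in $R$.

\begin{definition}
A vector $\hat r$ \textbf{must be rejected} if every DM who rejects each $r\in R$ at
each $w\in W$ also rejects $\hat r$ at each $w\in W$.
\end{definition}

When $R$ is a singleton, this is the property that \citet{W} calls ``the safe option
must remain optimal.''

\begin{definition}
A \emph{bankroll} is a vector $y\in\R^\Theta_+$. A \emph{round} of betting replaces
$y$ with $y+\sum_{r\in R}\lambda_r r$, where $\lambda_r\ge0$ and
$\sum_{r\in R}\lambda_r r^-\le y$. For a bet $\hat r$, let $N(\hat r)$ be the least
number of rounds that take the bankroll $\hat r^-$ to a bankroll of at least
$\hat r^+$, with $N(\hat r)=\infty$ if this cannot be done. The bet $\hat r$ is
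\textbf{actuarially worse} than $R$ if $N(\hat r)<\infty$.
\end{definition}

All rounds take place before the state is known. Note that $N(t\hat r)=N(\hat r)$
for $t>0$.

\begin{theorem}\label{main}
Let $W=\R$. A bet $\hat r$ is actuarially worse than $R$ if and only if $t\hat r$
must be rejected for some $t>0$, and if and only if $t\hat r$ must be rejected for
all large $t$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item If $\hat r$ must be rejected, then
$\max_\theta\hat r_\theta-\min_\theta\hat r_\theta>hN(\hat r)$. This part holds for
every nonempty $W$.
\item If every stake of $\hat r$ is at least $DN(\hat r)$, then $\hat r$ must be
rejected.
\item There is a constant $C$, depending only on $R$, such that
$\hat r-C\one_{S(\hat r)}$ must be rejected whenever $\hat r$ is actuarially worse
than $R$.
\end{enumerate}
\end{theorem}

Some comments are in order before the proof. Whitmeyer's criterion has two halves:
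the odds must worsen, and the loss must grow. With one bet and two states,
$N(\hat r)<\infty$ is precisely the first half. Parts (i) and (ii) play the role of
the second. A rejection compares marginal utilities at wealths about one stake
apart, so a chain of $N$ rejections compares them at wealths about $N$ stakes apart,
and the new bet has to span that distance. Part (iii) is uniform in $\hat r$: one
fixed extra loss suffices, however large the gains and however many the rounds.

The bound in (ii) cannot be lowered. Let $\Theta=\{0,\dots,N\}$, and let $R$ consist
of the $N$ bets that win $1$ in state $j$ and lose $1$ in state $j-1$. Let $\hat r$
win $t$ in state $N$ and lose $t$ in state $0$. All other payoffs are zero. Then
$D=1$ and $N(\hat r)=N$. The DM with a uniform belief and $u_j(z)=c_1(z-j)$ is
indifferent to each bet in $R$ at every wealth, and accepts $\hat r$ whenever $t<N$.
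So $\hat r$ must be rejected exactly when $t\ge N$.

In general, Theorem \ref{main} brackets the critical scale without computing it.
With two states more can be said. Say that $R$ \emph{contains a Dutch book} if some
element of $\cone R$ is strictly positive in every state. For $\Theta=\{0,1\}$, a
\emph{bet on state $1$} wins some $\alpha$ in that state and loses some $\beta$ in
the other, and a \emph{bet on state $0$} wins some $\gamma$ in that state and loses
some $\delta$ in the other.

\begin{theorem}\label{two}
Let $\Theta=\{0,1\}$ and let $\hat r$ be a bet.
\begin{enumerate}[label=(\roman*)]
\item Suppose $R$ contains no Dutch book. For every nonempty $W$, $\hat r$ must be
rejected if and only if $\hat r\le\lambda r$ for some $r\in R$ and $\lambda\ge1$.
The same holds if only state-independent utilities are allowed.
\item Suppose $R$ contains a Dutch book and $W=\R$. There is a least $\kappa$ such
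that a DM with utility $c_\kappa$ in both states rejects all of $R$ for some belief.
It is positive and the belief is unique; call this DM the \emph{benchmark}. She is
indifferent to some bet $(\alpha,\beta)$ in $R$ on state $1$ and to some bet
$(\gamma,\delta)$ in $R$ on state $0$, and
\[
d\coloneqq\beta+\delta+
\frac{\alpha\gamma(\alpha+\gamma)+\beta\delta(\beta+\delta)}
{2(\alpha\gamma-\beta\delta)}-\frac1\kappa
\]
lies in $(0,\alpha+\beta+\gamma+\delta)$. If $\hat r$ must be rejected, the
benchmark rejects it. Conversely, if the benchmark rejects $\hat r$, then
$\hat r-5D\one$ must be rejected. So must $\hat r-d\one$ if, in addition,
$\hat r_0\le-\beta$ or $\hat r_1\le-\delta$.
\end{enumerate}
\end{theorem}

A single bet never contains a Dutch book. For two bets on state $1$, the condition
in (i) reads $\hat\beta\ge\beta$ and $\hat\alpha/\hat\beta\le\alpha/\beta$. Thus (i)
contains the main theorem of \citet{W}.

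The difficulty in (ii) is that the DM may be risk neutral over whole intervals, so
she need not be more risk averse than the benchmark. I construct a bounded background
risk, depending only on $R$, under which she \emph{is} more risk averse than the
benchmark, in each state separately. Removing that risk costs at most $d$. The proof
is in Appendix \ref{apptwo}.

\begin{remark}
Bankrolls and rounds form a continuous Petri net, with states as places and rejected
bets as transitions, and $N(\hat r)<\infty$ is its coverability problem.
\citet{FH} show that this problem can be decided in polynomial time. The set $R_S$
defined below corresponds to the transitions that can eventually fire in that
theory. My proofs do not use its results.
\end{remark}

\section{Proof of Theorem \ref{main}}

Call $v=(v_\theta)_{\theta\in\Theta}$ a \emph{profile} if each
$v_\theta\colon\R\to\R$ is nondecreasing and concave, and put
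\[
V_w(x)\coloneqq\sum_\theta\bigl[v_\theta(w+x_\theta)-v_\theta(w)\bigr].
\]
The profile rejects $x$ at $w$ if $V_w(x)\le0$. Each DM yields the profile
$v_\theta=\mu_\theta u_\theta$. Conversely, suppose a profile rejects all of $R$ at
every wealth and has $V_{w_0}(\hat r)>0$. Since every bet has a loss, we have
$\sum_\theta c_k(r_\theta)\le0$ for all $r\in R$ once $k$ is large. For small
$\varepsilon>0$, the DM with a uniform belief and
$u_\theta=v_\theta+\varepsilon c_k$ then rejects $R$ everywhere and accepts $\hat r$
at $w_0$. So we may work with profiles.

For $\ell>0$, let $q^\ell(w)\in\R^\Theta_+$ have entries
$[v_\theta(w+\ell)-v_\theta(w)]/\ell$. It is nonincreasing in $w$. Comparing the
slopes of chords state by state gives
\begin{align}
V_w(x)&\le x^+\cdot q^\ell(w)-x^-\cdot q^\ell(w-\ell)
&&\text{if all stakes of $x$ are at least $\ell$,}\label{upper}\\
V_w(x)&\ge x^+\cdot q^\ell(w)-x^-\cdot q^\ell(w-\ell)
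&&\text{if all stakes of $x$ are at most $\ell$.}\label{lower}
\end{align}
The equivalences in the theorem follow from (i), (ii), and the scale invariance of
$N$.

\medskip
\noindent\textbf{Part (i).} Translating utilities, assume $0\in W$. Let
$\underline x=\min_\theta\hat r_\theta$ and $\overline x=\max_\theta\hat r_\theta$,
and suppose that $hN(\hat r)\ge\overline x-\underline x$. Put
$K=\lceil(\overline x-\underline x)/h\rceil-1$. Then $K<N(\hat r)$, so the following
system has no solution with all $\lambda^j_r\ge0$:
\begin{align*}
\sum_r\lambda_r^jr^--\sum_{i<j}\sum_r\lambda_r^ir&\le\hat r^-
\qquad(j=1,\dots,K),\\
-\sum_{i\le K}\sum_r\lambda_r^ir&\le\hat r^--\hat r^+.
\end{align*}
Farkas' lemma provides multipliers $\pi^0,\dots,\pi^K\in\R^\Theta_+$ for these $K+1$
vector inequalities, in order. Writing $p^j=\sum_{i=j}^K\pi^i$, they satisfy
$\pi^{j-1}\cdot r^-\ge p^j\cdot r$ for $1\le j\le K$ and $r\in R$, and
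\begin{equation}\label{gap}
p^K\cdot\hat r^+>p^0\cdot\hat r^-.
\end{equation}
As $\pi^{j-1}=p^{j-1}-p^j$, we obtain, for $1\le j\le K$,
\begin{equation}\label{chain}
p^{j-1}\ge p^j\ge0\qquad\text{and}\qquad
r^+\cdot p^j\le r^-\cdot p^{j-1}\quad\text{for all }r\in R.
\end{equation}
Let $\rho\coloneqq nD/h\ge1$. Set $p^j=0$ for $j>K$ and
$p^j=\rho^{-j}\|p^0\|_\infty\one$ for $j<0$. Then \eqref{chain} holds for every
integer $j$. This is clear for $j>K$, and for $j\le0$ we have
$r^+\cdot p^j\le nD\rho^{-j}\|p^0\|_\infty=h\rho^{1-j}\|p^0\|_\infty
\le r^-\cdot p^{j-1}$.

Let $v_\theta$ be continuous with slope $p^j_\theta$ on
$[\underline x+jh,\underline x+(j+1)h]$ for each integer $j$. This is a profile. If
$w=\underline x+(j+s)h$ with $s\in[0,1]$, then $q^h(w)=(1-s)p^j+sp^{j+1}$. Hence
\eqref{chain} gives $r^+\cdot q^h(w)\le r^-\cdot q^h(w-h)$, and by \eqref{upper} the
profile rejects each $r\in R$ at every wealth. On $[\underline x,\overline x]$ its
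slopes lie between $p^K$ and $p^0$, because
$\overline x\le\underline x+(K+1)h$. By \eqref{gap},
$V_0(\hat r)\ge p^K\cdot\hat r^+-p^0\cdot\hat r^->0$. So $\hat r$ need not be
rejected.

\medskip
\noindent\textbf{Part (ii).} Let a profile reject $R$ at every wealth, and let
$N=N(\hat r)$. By \eqref{lower},
\begin{equation}\label{step}
r^+\cdot q^D(z+D)\le r^-\cdot q^D(z)\qquad\text{for all }r\in R,\ z\in\R.
\end{equation}
A round takes $y$ to $y'=\bigl(y-\sum_r\lambda_rr^-\bigr)+\sum_r\lambda_rr^+$, and
the term in parentheses is nonnegative. So \eqref{step} and the monotonicity of
$q^D$ give $y'\cdot q^D(z+D)\le y\cdot q^D(z)$. After $N$ rounds,
\[
\hat r^+\cdot q^D(z+ND)\le\hat r^-\cdot q^D(z)\qquad\text{for all }z\in\R.
\]
Average this over $z=w-D,w-2D,\dots,w-ND$. The sums telescope to
$\hat r^+\cdot q^{ND}(w)\le\hat r^-\cdot q^{ND}(w-ND)$. Now \eqref{upper} with
$\ell=ND$ gives $V_w(\hat r)\le0$.

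\medskip
\noindent\textbf{Part (iii).} For nonempty $S\subseteq\Theta$, put $S_0=S$. Obtain
$S_{j+1}$ by adding to $S_j$ the winning states of every $r\in R$ with
$S(r)\subseteq S_j$. The sequence is constant from $\overline S\coloneqq S_{n-1}$
on. Define
\[
R_S\coloneqq\{r\in R: S(r)\subseteq\overline S\}.
\]
Bets in $R_S$ vanish outside $\overline S$. From a bankroll that vanishes outside
$\overline S$, only bets in $R_S$ can be placed, and the next bankroll again
vanishes outside $\overline S$. Adding up the rounds,
\begin{equation}\label{static}
N(\hat r)<\infty\quad\Longrightarrow\quad
\hat r\le z\ \text{ for some }z\in\cone R_{S(\hat r)}.
\end{equation}
Part (iii) therefore follows from the next lemma, which is proved in Appendix
\ref{appmain}.\hfill$\blacksquare$

\begin{lemma}\label{uniform}
Let $W=\R$. There is a constant $C>0$, depending only on $R$, such that
$x-C\one_{S(x)}$ must be rejected whenever $x$ is a bet with $x\le z$ for some
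$z\in\cone R_{S(x)}$.
\end{lemma}

\begin{remark}
The construction in part (i) uses state dependence. For bets with no zero payoff,
this matters by at most $C$. Let $W=\R$, let $\hat r$ be such a bet, and put
$S=S(\hat r)$. Suppose that every DM with a state-\emph{independent} utility who
rejects $R$ everywhere also rejects $\hat r$. Then $\overline S=\Theta$. Otherwise,
each $r\in R$ either vanishes on $\Theta\setminus\overline S$ or has a loss there,
so a DM with a uniform belief on that set and utility $c_k$, with $k$ large, would
reject $R$ and accept $\hat r$. Thus $R_S=R$. Farkas' lemma, applied to the
risk-neutral DMs, gives $\hat r\le z$ for some $z\in\cone R$. By Lemma
\ref{uniform}, $\hat r-C\one_S$ must be rejected, even by state-dependent DMs.
\end{remark}

\section{When the Paradox Must Return}

The hallmark of Rabin's paradox is a finite loss for which no gain compensates. The
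last result says exactly when a set of rejections produces one.

\begin{proposition}
Let $W=\R$, and let $E,S\subseteq\Theta$ be disjoint and nonempty. There is an $L>0$
such that $G\one_E-L\one_S$ must be rejected for every $G>0$ if and only if some
element of $\cone R_S$ is nonnegative in every state and strictly positive on $E$.
\end{proposition}

\begin{proof}
Suppose such an $L$ exists. By Theorem \ref{main}(i) and \eqref{static}, the vector
$\one_E-(L/G)\one_S$ lies in $\cone R_S-\R^\Theta_+$ for every $G>0$. This cone is
finitely generated, hence closed, so it contains $\one_E$.

Conversely, rescale the given element to some $z\ge\one_E$. Then
$G\one_E-\one_S\le Gz$ for every $G>0$, and by Lemma \ref{uniform} we may take
$L=C+1$.
\end{proof}

With two states, Theorem \ref{two}(ii) also gives the size of $L$. Let $R$ consist
of the two bets that win $11$ in one state and lose $10$ in the other. The benchmark
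has belief $1/2$, and $\kappa$ is the positive root of
$e^{10\kappa}+e^{-11\kappa}=2$, so $1/\kappa\approx110.08$. She rejects a loss of
$L$ against every gain exactly when $L\ge(\ln2)/\kappa\approx76.30$. Moreover,
$d=131-1/\kappa\approx20.92$. Consequently every DM who rejects these two bets at
all wealths refuses to risk \$98, on either state, for any prize. The statement is
false with \$76 in place of \$98.

\appendix

\section{Completion of Theorem \ref{main}'s Proof}\label{appmain}

It remains to prove Lemma \ref{uniform}. We use the error bound of \citet{Hoffman}:
for every real matrix $A$ there is a constant $H$ such that, for every $b$ for which
$Ap\le b$ has a solution and for every vector $q$, some solution $p$ satisfies
$\|q-p\|_1\le H\|(Aq-b)^+\|_\infty$. The constant does not depend on $b$ or $q$.

Let $x$ be a bet, $S=S(x)$, and $x\le z\in\cone R_S$. Then $x$ vanishes outside
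$\overline S$. Let a profile reject $R$ at every wealth. By translation it is enough
to show $V_0(x-C\one_S)\le0$. Let $m_\theta$ be the right derivative of $v_\theta$,
and put $M=\sum_{\theta\in\overline S}m_\theta$. From \eqref{step},
\begin{equation}\label{marg}
r^+\cdot m(w+D)\le r^-\cdot m(w-D)\qquad\text{for all }r\in R,\ w\in\R.
\end{equation}

\medskip
\noindent\textbf{Step 1. Marginal utility on $S$ controls $M$.} If
$\theta\in S_{j+1}\setminus S_j$, some $r\in R$ has $r_\theta\ge h$ and loses only
in $S_j$. With $\rho=nD/h$ as before, \eqref{marg} gives
$m_\theta(w+2D)\le\rho\max_{\theta'\in S_j}m_{\theta'}(w)$. The same bound holds for
$\theta\in S_j$ by monotonicity. Iterating $n-1$ times,
\begin{equation}\label{control}
M(-D)\le n\rho^{n-1}\sum_{\theta\in S}m_\theta(-2nD).
\end{equation}

\medskip
\noindent\textbf{Step 2. The marginal value of a rejected bet is small on average.}
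For $r\in R_S$, \eqref{marg} implies
\[
r\cdot m(w)\le r^+\cdot[m(w)-m(w+D)]+r^-\cdot[m(w-D)-m(w)]\le\xi(w),
\]
where $\xi(w)\coloneqq D[M(w-D)-M(w+D)]\ge0$. For every $t>0$,
\begin{equation}\label{integral}
\int_0^t\xi=D\int_{-D}^DM-D\int_{t-D}^{t+D}M\le2D^2M(-D).
\end{equation}

\medskip
\noindent\textbf{Step 3. A bound on $V_0(x)$.} In this step all vectors are
restricted to $\overline S$. Let $P$ be the set of $p\ge0$ with $r\cdot p\le0$ for
all $r\in R_S$. Let $t_1<\dots<t_J$ be the distinct positive payoffs of $x$, and put
$t_0=0$. Let $\overline m^j$ and $\overline\xi^j$ be the averages of $m$ and $\xi$
over $[t_{j-1},t_j]$. Then $m(0)\ge\overline m^1\ge\dots\ge\overline m^J\ge0$, and
$r\cdot\overline m^j\le\overline\xi^j$ for $r\in R_S$.

Set $p^{J+1}=0$ and work backward. Given $p^{j+1}\in P$ with
$p^{j+1}\le\overline m^j$, consider the system
\[
r\cdot p\le0\quad(r\in R_S),\qquad p^{j+1}\le p\le\overline m^j.
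\]
It is solved by $p^{j+1}$, and $\overline m^j$ violates none of its inequalities by
more than $\overline\xi^j$. By Hoffman's bound it has a solution $p^j\in P$ with
$\|\overline m^j-p^j\|_1\le H\overline\xi^j$. For $j>1$ we have
$p^j\le\overline m^{j-1}$, so the construction continues. The matrix of the system
depends only on $R$ and $S$, and there are finitely many sets $S$. Hence $H$ can be
chosen to depend only on $R$.

We have $p^j\le p^1\le m(0)$ for all $j$. The winning states of $x$ contribute
\[
\sum_{j=1}^J(t_j-t_{j-1})\sum_{\theta:\,x_\theta\ge t_j}\overline m^j_\theta
\le p^1\cdot x^++H\int_0^{t_J}\xi
\]
to $V_0(x)$. The losing states contribute at most
$-m(0)\cdot x^-\le-p^1\cdot x^-$. Since $p^1\cdot x\le p^1\cdot z\le0$, inequality
\eqref{integral} gives
\begin{equation}\label{value}
V_0(x)\le2HD^2M(-D).
\end{equation}

\medskip
\noindent\textbf{Step 4. The extra loss.} Let
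$C\coloneqq2nD+2nH\rho^{n-1}D^2$. For $\theta\in S$, concavity and monotonicity give
\[
v_\theta(x_\theta)-v_\theta(x_\theta-C)\ge v_\theta(0)-v_\theta(-C)
\ge(C-2nD)\,m_\theta(-2nD).
\]
Summing over $S$ and using \eqref{control}, we get
$V_0(x)-V_0(x-C\one_S)\ge2HD^2M(-D)$. With \eqref{value}, this yields
$V_0(x-C\one_S)\le0$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{two}}\label{apptwo}

Describe an interior belief by its odds $o=\mu_1/\mu_0$. The set $R$ contains a
Dutch book if and only if it has a bet $r$ on state $1$ and a bet $r'$ on state $0$
with $\gamma/\delta>\beta/\alpha$. Indeed, for such a pair, $r+tr'$ is strictly
positive when $\beta/\gamma<t<\alpha/\delta$. If there is no such pair, some $o>0$
lies weakly above every $\gamma/\delta$ and weakly below every $\beta/\alpha$. At
these odds every element of $\cone R$ has a nonpositive mean.

\medskip
\noindent\textbf{Part (i).} $(\Leftarrow)$ The function $V_w$ is concave and
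nondecreasing, and $V_w(0)=0$. So for $w\in W$,
$V_w(\hat r)\le V_w(\lambda r)\le\lambda V_w(r)\le0$.

$(\Rightarrow)$ By symmetry and translation, let $\hat r$ be a bet
$(\hat\alpha,\hat\beta)$ on state $1$ and let $0\in W$. Suppose the condition fails.
Call a bet in $R$ \emph{large} if it is a bet on state $1$ with $\beta>\hat\beta$.
Every other bet in $R$ on state $1$ has $\beta/\alpha>\hat\beta/\hat\alpha$. Let $o$
be the least of these ratios or, if there are none, any sufficiently large number.
Then $o\hat\alpha>\hat\beta$. As there is no Dutch book, every bet in $R$ that is
not large has a nonpositive mean at odds $o$. By Jensen's inequality, it is rejected
at every wealth under any nondecreasing concave state-independent utility.

To handle the large bets I follow \citet{W} in using a utility that is linear near
zero and sharply curved for larger losses. Choose $\eta>0$ with
$\beta\ge\hat\beta+\eta$ for all large bets, and then $t\in(0,\hat\alpha]$ with
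$\hat\beta<ot\le\hat\beta+\eta$. Take $k>0$ with $e^{k\eta}-1\ge o(D+1)$, and put
\[
u(z)\coloneqq\min\{z,t\}+1-\exp\bigl(k(-\hat\beta-z)^+\bigr).
\]
This function is concave and nondecreasing. At odds $o$ it accepts $\hat r$ at
wealth $0$, because $ot>\hat\beta$. For a large bet we need
\[
o[u(w+\alpha)-u(w)]\le u(w)-u(w-\beta)\qquad\text{for all }w.
\]
If $w\ge t$, the left side is zero. If $0\le w<t$, the left side is at most
$ot\le\beta$ and the right side is at least $\beta$. If $w<0$, let
$y=(-\hat\beta-w)^+\le-w$. The left side is at most
$o(\alpha+e^{ky})\le o(D+1)e^{ky}$, and the right side is at least
$e^{k(\beta-\hat\beta-w)}-e^{ky}\ge(e^{k\eta}-1)e^{ky}$.

Finally, take $k'$ so large that $c_{k'}$ rejects $R$ at odds $o$. For small
$\varepsilon>0$, the strictly increasing state-independent utility
$u+\varepsilon c_{k'}$ rejects $R$ at every wealth and accepts $\hat r$ at $0$.

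\medskip
\noindent\textbf{Part (ii). Step 1. The benchmark.} Since $R$ has bets on both
states, no DM with a degenerate belief rejects all of $R$. The DM with utility $c_k$
and odds $o$ does so, at any and hence every wealth, if and only if
\[
g(k)\coloneqq\max\frac{c_k(\gamma)}{-c_k(-\delta)}\le o\le
\min\frac{-c_k(-\beta)}{c_k(\alpha)}\eqqcolon f(k),
\]
where the maximum and minimum run over the bets in $R$ on states $0$ and $1$,
respectively. For $z>0$ we have $c_k(z)=\int_0^ze^{-ks}\,ds$ and
$-c_k(-z)=\int_0^ze^{ks}\,ds$. So $f$ and $g$ are continuous, $f$ increases strictly
to infinity, and $g$ decreases strictly. The Dutch book gives $f(0)<g(0)$. Hence $f$
and $g$ cross at a unique $\kappa>0$, and the benchmark's odds are
$f(\kappa)=g(\kappa)$.

From now on, $(\alpha,\beta)$ and $(\gamma,\delta)$ are bets attaining the minimum
and the maximum at $\kappa$, and $c=c_\kappa$. The benchmark is indifferent to both,
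and
\begin{equation}\label{balance}
c(\alpha)c(\gamma)=c(-\beta)c(-\delta).
\end{equation}
The left side is below $\alpha\gamma$ and the right side is above $\beta\delta$, so
$\alpha\gamma>\beta\delta$. The benchmark rejects $R$ at every wealth, so she
rejects every bet that must be rejected.

\medskip
\noindent\textbf{Step 2. Separating the states.} Let a profile reject $R$ at every
wealth, and let $m_0,m_1$ be its right derivatives. For all $w$,
\[
\int_0^\alpha m_1(w+s)\,ds\le\int_{-\beta}^0m_0(w+s)\,ds,\qquad
\int_0^\gamma m_0(w+t)\,dt\le\int_{-\delta}^0m_1(w+t)\,dt.
\]
Applying one and then the other,
\begin{align*}
\int_0^\gamma\!\!\int_0^\alpha m_1(w+s+t)\,ds\,dt
&\le\int_0^\gamma\!\!\int_{-\beta}^0m_0(w+s+t)\,ds\,dt\\
&\le\int_{-\delta}^0\int_{-\beta}^0m_1(w+s+t)\,ds\,dt.
\end{align*}
The opposite order gives the same comparison for $m_0$. Define the convolutions
$a=\one_{[0,\alpha]}*\one_{[0,\gamma]}$ and
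$b=\one_{[-\beta,0]}*\one_{[-\delta,0]}$, which are continuous. We have shown that
\begin{equation}\label{separate}
\int m_\theta(w+z)\,[a(z)-b(z)]\,dz\le0\qquad
\text{for }\theta\in\{0,1\},\ w\in\R.
\end{equation}

\medskip
\noindent\textbf{Step 3. The background risk.} Put
\[
\varphi(z)\coloneqq e^{\kappa z}\int_{-\infty}^ze^{-\kappa s}[b(s)-a(s)]\,ds.
\]
The integrand is nonnegative for $s<0$ and nonpositive for $s>0$. By \eqref{balance},
its integral over $\R$ is zero. So $\varphi$ is nonnegative, continuously
differentiable, and supported on $[-\beta-\delta,\alpha+\gamma]$. It satisfies
$\kappa\varphi-\varphi'=a-b$. Integrating this identity against $1$ and against $z$
gives
\[
\kappa\!\int\!\varphi=\alpha\gamma-\beta\delta,\qquad
\kappa\!\int\! z\varphi(z)\,dz+\int\!\varphi=
\frac{\alpha\gamma(\alpha+\gamma)+\beta\delta(\beta+\delta)}2.
\]
Let $Z$ have density $\varphi/\!\int\!\varphi$. Then $d=\beta+\delta+\mathbb EZ$,
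which lies in $(0,\alpha+\beta+\gamma+\delta)$.

Define $\tilde v_\theta(w)\coloneqq\mathbb E\,v_\theta(w+Z)$. This profile is twice
continuously differentiable, and by averaging it rejects $R$ at every wealth. By
\eqref{separate},
\[
\tilde v_\theta''(w)+\kappa\tilde v_\theta'(w)
=\frac1{\int\varphi}\int m_\theta(w+z)\,[\kappa\varphi(z)-\varphi'(z)]\,dz\le0.
\]
Thus $e^{\kappa w}\tilde v'_\theta(w)$ is nonincreasing. Consequently, for each
fixed $w$ we can write
$\tilde v_\theta(w+z)-\tilde v_\theta(w)=\psi_\theta(c(z))$, where $\psi_\theta$ is
concave and nondecreasing on $(-\infty,1/\kappa)$ and $\psi_\theta(0)=0$.

\medskip
\noindent\textbf{Step 4. Conclusion.} We now measure payoffs in units of the less
concave utility $c$, a device noted by \citet{PW}. Suppose the benchmark rejects
$\hat r$ and $\hat r_0\le-\beta$; the case $\hat r_1\le-\delta$ is symmetric. Let
$r$ be the bet $(\alpha,\beta)$ and put $\lambda=c(\hat r_0)/c(-\beta)\ge1$. The
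benchmark is indifferent to $r$ and rejects $\hat r$, so
$c(\hat r_\theta)\le\lambda c(r_\theta)$ in both states. Therefore
\[
\sum_\theta\psi_\theta(c(\hat r_\theta))
\le\lambda\sum_\theta\psi_\theta\bigl(c(\hat r_\theta)/\lambda\bigr)
\le\lambda\sum_\theta\psi_\theta(c(r_\theta))\le0,
\]
and $\tilde v$ rejects $\hat r$ at every wealth. For any $w$,
\[
\sum_\theta v_\theta(w+\hat r_\theta-d)
\le\sum_\theta\tilde v_\theta(w-\mathbb EZ+\hat r_\theta)
\le\sum_\theta\tilde v_\theta(w-\mathbb EZ)
\le\sum_\theta v_\theta(w).
\]
The first inequality uses $Z-\mathbb EZ\ge-d$, and the last is Jensen's. So
$\hat r-d\one$ must be rejected.

If $\hat r$ is any bet that the benchmark rejects, raising its loss by at most $D$
gives a bet that she still rejects and to which the preceding argument applies. As
$d<4D$, it follows that $\hat r-5D\one$ must be rejected.\hfill$\blacksquare$

\begin{thebibliography}{99}

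\bibitem[Aumann and Serrano(2008)]{AS}
Robert J. Aumann and Roberto Serrano. An economic index of riskiness.
\emph{Journal of Political Economy}, 116(5):810--836, 2008.

\bibitem[Balter et~al.(2022)]{BCS}
Anne G. Balter, Ki Wai Chau, and Nikolaus Schweizer. Rabin's calibration theorem
revisited. \emph{Economics Letters}, 210:110166, 2022.

\bibitem[de~Finetti(1974)]{dF}
Bruno de Finetti. \emph{Theory of Probability}, volume 1. Wiley, 1974.

\bibitem[Fishburn(1975)]{Fishburn}
Peter C. Fishburn. Separation theorems and expected utilities.
\emph{Journal of Economic Theory}, 11(1):16--34, 1975.

\bibitem[Fraca and Haddad(2015)]{FH}
Est\'ibaliz Fraca and Serge Haddad. Complexity analysis of continuous Petri nets.
\emph{Fundamenta Informaticae}, 137(1):1--28, 2015.

\bibitem[Hart(2011)]{Hart}
Sergiu Hart. Comparing risks by acceptance and rejection.
\emph{Journal of Political Economy}, 119(4):617--638, 2011.

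\bibitem[Hoffman(1952)]{Hoffman}
Alan J. Hoffman. On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem[Mu et~al.(2021)]{MPST}
Xiaosheng Mu, Luciano Pomatto, Philipp Strack, and Omer Tamuz. Background risk and
small-stakes risk aversion. arXiv:2010.08033, 2021.

\bibitem[Nau and McCardle(1991)]{NM}
Robert F. Nau and Kevin F. McCardle. Arbitrage, rationality, and equilibrium.
\emph{Theory and Decision}, 31:199--240, 1991.

\bibitem[Pease and Whitmeyer(2026)]{PW}
Marilyn Pease and Mark Whitmeyer. How to make an action attractive.
arXiv:2408.09294, version of April 2026.

\bibitem[Rabin(2000)]{Rabin}
Matthew Rabin. Risk aversion and expected-utility theory: A calibration theorem.
\emph{Econometrica}, 68(5):1281--1292, 2000.

\bibitem[Rabin and Thaler(2001)]{RT}
Matthew Rabin and Richard H. Thaler. Anomalies: Risk aversion.
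\emph{Journal of Economic Perspectives}, 15(1):219--232, 2001.

\bibitem[Safra and Segal(2008)]{SS}
Zvi Safra and Uzi Segal. Calibration results for non-expected utility theories.
\emph{Econometrica}, 76(5):1143--1166, 2008.

\bibitem[Whitmeyer(2024)]{W}
Mark Whitmeyer. Calibrating the subjective. arXiv:2412.18486, 2024.

\end{thebibliography}

\end{document}
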